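# Generalized projections without shrinking and the X-greedy algorithm for unconditional bases of $L^p$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Let $1<p<\infty$ and $1/p+1/r=1$. Consider a consistent system of countably many hyperplanes in $L^r[0,1]$ whose normals form an unconditional basic sequence in $L^p[0,1]$. We prove that successive generalized projections onto the remotest hyperplane converge strongly for all such systems if and only if $r\le2$, that is, if and only if $L^r$ is 2-uniformly convex. Dually, the X-greedy algorithm converges for every unconditional basis of $L^p[0,1]$ if and only if $p\ge2$. For the Haar basis it converges for every $1<p<\infty$, which answers a question of Dilworth, Odell, Schlumprecht and Zsák.

**KEYWORDS:** Generalized projection; Convex feasibility problem; X-greedy algorithm; Unconditional basis; Strong convergence.

## 1. Introduction

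Let $E$ be a uniformly convex and uniformly smooth real Banach space with duality mapping $J$, and put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
The generalized projection $\Pi_Cx$ of $x$ onto a nonempty closed convex set $C$ is the minimizer of $\phi(\cdot,x)$ on $C$. The convex feasibility problem asks for a point in the intersection $\Omega\neq\emptyset$ of closed convex sets $\Omega_1,\Omega_2,\dots$.

In 2010, Plubtieng and Thammathiwat [14, Theorem 4.3] treated this problem in 2-uniformly convex spaces by the shrinking projection method of [15]. For pure feasibility their scheme reads
$$
\begin{cases}
y_n=J^{-1}\big(\alpha_nJx_n+(1-\alpha_n)J\Pi_{\Omega_{i(n)}}x_n\big),\\
C_{n+1}=\{z\in C_n:\phi(z,y_n)\le\phi(z,x_n)\},\\
x_{n+1}=\Pi_{C_{n+1}}x_0 .
\end{cases}\tag{1}
$$
It converges strongly to $\Pi_\Omega x_0$ if $\liminf\alpha_n(1-\alpha_n)>0$ and the control $i(n)$ is *intermittent*, meaning that each index recurs with bounded gaps. However, (1) stores one more half-space at every step. The basic question is when the plain iteration
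$$x_{n+1}=\Pi_{\Omega_{i(n)}}x_n\tag{2}$$
already converges strongly. For general convex sets it need not, even in Hilbert space [8]. We study systems of linear equations,
$$\Omega_i=\{x\in E:\langle x,e_i\rangle=b_i\},\qquad e_i\in E^*,\quad\|e_i\|=1,\tag{3}$$
under Bregman's remotest-set control [4], with a tolerance $\theta\in(0,1]$:
$$\phi(\Pi_{\Omega_{i(n)}}x_n,x_n)\ge\theta\sup_i\phi(\Pi_{\Omega_i}x_n,x_n).\tag{4}$$

If $\theta=1$ and all $b_i=0$, then $f_n=Jx_n$ is generated by the *X-greedy algorithm*
$$f_{n+1}=f_n-t_ne_{i(n)},\qquad \|f_{n+1}\|=\min_{i,t}\|f_n-te_i\|.\tag{5}$$
See [3] for this correspondence in Hilbert space. When $\{e_i\}$ has dense span, we say that (5) *converges* if $f_n\to0$ for every $f_0$ and every way of breaking ties.

In 1987, Jones [9] proved that (5) converges in Hilbert space. Livshits [12] found a smooth Banach space in which it does not. Ganichev and Kalton [7] proved that the dual greedy algorithm, which selects $i(n)$ differently, converges in $L^p$. Their argument does not cover (5), and the weak convergence theorems of [5] do not apply to $L^p[0,1]$, $p\ne2$. See [17] for a recent survey.

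Dilworth, Odell, Schlumprecht and Zsák [6, Problem 1.1] asked whether (5) converges, strongly or even weakly, for the Haar basis of $L^p[0,1]$. They proved finite termination for its initial segments. Livshits [13] obtained rates for the Haar basis when $1<p<2$.

We settle the problem for the class of unconditional bases. Here and below $E=L^r[0,1]$ and $E^*=L^p[0,1]$, where $1<p<\infty$ and $1/p+1/r=1$.

* If $p\ge2$ and $\{e_i\}$ is an unconditional basic sequence, then (2)–(4) converges strongly to $\Pi_\Omega x_0$ (Theorem 3.1).
* If $1<p<2$, there are an unconditional basis of $L^p$ and a starting point for which every realization of (5) diverges in norm (Theorem 3.4).
* For the Haar basis, (5) converges for every $1<p<\infty$, with an error bound in terms of best $k$-term approximation (Section 4.1).

Thus, on the scale of $L^r$ spaces, the 2-uniform convexity assumed in [14] is exactly the condition under which remotest-set control can replace shrinking for all these systems.

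Section 2 collects the tools. Section 3 contains the convergence and divergence theorems. Section 4 treats the Haar basis and shows that intermittent control does not suffice for (2), even for a Riesz basis of a Hilbert space.

## 2. Preliminaries

Following [1], put $V(u,f)=\phi(u,J^{-1}f)=\|u\|^2-2\langle u,f\rangle+\|f\|^2$. For $f,h\in E^*$ put
$$D(f,h)=\|f+h\|^2-\|f\|^2-2\langle J^{-1}f,h\rangle\ge0 .$$
Then
$$V(u,f)-V(u,f+h)=2\langle u-J^{-1}f,h\rangle-D(f,h).\tag{6}$$
The letters $c,C$ denote positive constants that may change from line to line.

**Lemma 2.1.** [1, 10] *A point $z$ of a closed convex set $\Omega$ equals $\Pi_\Omega x$ if and only if $\langle z-y,Jx-Jz\rangle\ge0$ for all $y\in\Omega$. If $\phi(y_n,z_n)\to0$ and one of the two sequences is bounded, then $y_n-z_n\to0$.*

**Lemma 2.2.** *Let $\Omega_i$ be as in (3), $u\in\Omega_i$ and $x\in E$. Let $t$ minimize $V(u,Jx+te_i)$. Then $J\Pi_{\Omega_i}x=Jx+te_i$ and*
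$$\phi(\Pi_{\Omega_i}x,x)=V(u,Jx)-V(u,Jx+te_i).$$

*Proof.* Put $z=J^{-1}(Jx+te_i)$. Minimality gives $\langle z-u,e_i\rangle=0$, so $z\in\Omega_i$. For $y\in\Omega_i$ we have $\langle y-z,Jz-Jx\rangle=0$, and hence $\phi(y,x)=\phi(y,z)+\phi(z,x)$. Both assertions follow. □

Taking $u=0$ gives the correspondence between (2)–(4) and (5).

We also need three classical facts; see, for example, [2]. Let $\{h_k\}$ be the Haar basis, normalized in $L^p$.

**Lemma 2.3.**

1. *Every separable Hilbert space is isometric to a space of centered jointly Gaussian variables in $L^p$. This space is the range of a projection whose norm is bounded in terms of $p$.*
2. *A complemented subspace of $L^p$ that contains a complemented copy of $L^p$ is isomorphic to $L^p$. In particular, $L^p(\ell^2)$ is isomorphic to $L^p$.*
3. *For $a_k\in\ell^2$, the norm of $\sum h_k\otimes a_k$ in $L^p(\ell^2)$ is equivalent to $\|(\sum h_k^2\|a_k\|^2)^{1/2}\|_p$.*

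A vector is *$m$-sparse* if it is a linear combination of at most $m$ of the $e_i$. We consider two conditions on a normalized sequence $\{e_i\}\subset L^p$. In both, $K\ge1$ is fixed and $\Lambda$ is an arbitrary finite set.

**(U)** $p\ge2$, and $\|\sum_\Lambda\pm a_ie_i\|\le K\|\sum_\Lambda a_ie_i\|$ for all scalars and signs.

**(W)** $p\le2$, and $\sum_\Lambda|a_i|\le K|\Lambda|^{1/r}\|\sum_\Lambda a_ie_i\|$ for all scalars.

**Lemma 2.4.** *Assume (U) or (W), and let $0<\delta\le1$. There is $c=c(p,K,\delta)>0$ with the following property. If $0\ne f\in L^p$, $y\in L^r$, and $\langle y,v\rangle\ge\delta\|f\|\|v\|$ for some $m$-sparse $v\ne0$, then*
$$\sup_{i,t}\{2\langle y,te_i\rangle-D(f,te_i)\}\ge c\|f\|^2/m .$$

*Proof.* By homogeneity assume $\|f\|=\|v\|=1$. Write $v=\sum_\Lambda v_i$ with $v_i\in\mathbb Re_i$ and $|\Lambda|\le m$.

Assume (U). Concavity of $s^{2/p}$ and Taylor's formula for $|s|^p$ give
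$$D(f,h)\le C\int\big(|f|^{p-2}h^2+|h|^p\big).$$
Let $S=(\sum v_i^2)^{1/2}$. Pointwise, $\sum|v_i|^p\le S^p\le\operatorname{Ave}_\pm|\sum\pm v_i|^p$, so $\|S\|_p\le K$. By Hölder's inequality there is $C_1\ge1$ such that, for $0\le t\le1$,
$$\sum_\Lambda D(f,tv_i)\le Ct^2\int\big(|f|^{p-2}S^2+S^p\big)\le C_1t^2 .$$
For $t=\delta/C_1$ the numbers $2\langle y,tv_i\rangle-D(f,tv_i)$ have sum at least $\delta^2/C_1$. One of them is therefore at least $\delta^2/(C_1m)$.

Assume (W). Since $L^p$ is $p$-uniformly smooth, there is $C_1\ge1$ with $D(f,h)\le C_1\|h\|^p$ for $\|h\|\le1$. By (W), some $i$ satisfies $|\langle y,e_i\rangle|\ge a:=\delta/(Km^{1/r})$. Taking $|t|=(a/C_1)^{r-1}$ with the appropriate sign gives the lower bound $a|t|=c/m$. □

## 3. Main results

**Theorem 3.1.** *Let $\{e_i\}$ satisfy (U) or (W), and suppose that the hyperplanes (3) have nonempty intersection $\Omega$. Then every sequence generated by (2) and (4) converges strongly to $\Pi_\Omega x_0$.*

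*Proof.* Let $Y$ be the closed span of $\{e_i\}$. By Lemma 2.1, $u=\Pi_\Omega x_0$ is the unique point of $\Omega$ with $Ju-Jx_0\in Y$. Put $f_n=Jx_n$ and $\Delta_n=\sup_i\phi(\Pi_{\Omega_i}x_n,x_n)$.

***Step 1.*** *We show that $\sum\Delta_n<\infty$.*

By Lemma 2.2, $\phi(u,x_{n+1})\le\phi(u,x_n)-\theta\Delta_n$. Hence $\sum\Delta_n<\infty$ and $\{x_n\}$ is bounded. Moreover, $f_n-f_0$ is $n$-sparse, and (6) gives
$$\Delta_n=\sup_{i,t}\{2\langle u-x_n,te_i\rangle-D(f_n,te_i)\}.\tag{7}$$

***Step 2.*** *We show that $x_n\to u$ if $\liminf\|x_n\|>0$.*

Otherwise there is $\varepsilon>0$ with $\phi(u,x_n)\ge2\varepsilon$ for all $n$. Since $Ju\in f_0+Y$, there are $k\ge1$ and a $k$-sparse $g$ with $V(u,f_0+g)<\varepsilon$. The vectors $v_n=f_0+g-f_n$ are bounded and $(n+k)$-sparse. By (6), $2\langle u-x_n,v_n\rangle\ge\varepsilon$. Lemma 2.4 and (7) now give $\Delta_n\ge c/(n+k)$ for large $n$, contrary to Step 1.

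***Step 3.*** *We show that $x_n\to u$ if $\liminf\|x_n\|=0$.*

Since $\Delta_n\to0$, Lemma 2.1 gives $\operatorname{dist}(x_n,\Omega_i)\to0$ for each $i$. Hence $0\in\Omega$. Then $\|x_n\|^2=\phi(0,x_n)$ is nonincreasing, so $x_n\to0$. Finally, $f_n-f_0\in Y$ implies $f_0\in Y$, and thus $u=0$. □

The counterexample for $p<2$ is built in three stages. We construct a curve on the sphere of a Hilbert space, turn it into a sequence of orthogonal projections, and then force (5) to imitate that sequence. The idea of drifting along a sphere with little loss of norm appears in [8, 11]. Here the drift must take place along the vectors of a Riesz basis.

Let $\mathcal I=\{(j,k)\in\mathbb Z^2:j\ge-1\}$. An index $I=(j,k)$ has *level* $j$ and *position* $m_I=2^{-j}k$. Write $x\in\ell^2(\mathcal I)$ as $(x_j)_{j\ge-1}$ with $x_j\in\ell^2(\mathbb Z)$. Let $\delta_k$ be the unit vectors of $\ell^2(\mathbb Z)$, and let $\pi(t)$ be the polygonal path with $\pi(k)=\delta_k$. Define bounded operators $R,S$ by
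$$R\delta_{2k}=\delta_k,\qquad R\delta_{2k+1}=\tfrac12(\delta_k+\delta_{k+1}),$$
$$S\delta_{2k}=\delta_k+\delta_{k+1},\qquad S\delta_{2k+1}=\delta_k+\delta_{k+1}+\delta_{k+2}.$$
Define a curve $\Gamma$ in $\ell^2(\mathcal I)$ by
$$\Gamma_{-1}(t)=S\pi(t),\qquad\Gamma_j(t)=3^{-j/2}\pi(2^jt)\quad(j\ge0).$$
For $j\ge0$, the coordinate $\Gamma_I$ is a hat function of height $3^{-j/2}$ supported on $|t-m_I|\le2^{-j}$. The coordinate $\Gamma_{(-1,k)}$ rises from $0$ to $1$ on $[2k-4,2k-3]$ and returns to $0$ on $[2k+1,2k+2]$.

**Lemma 3.2.** *There is a bounded symmetric matrix $A$ on $\ell^2(\mathcal I)$ such that:*

1. *$\langle Ax,x\rangle\ge c_0\|x\|^2$ for some $c_0>0$;*
2. *each row has at most $C$ nonzero entries, and if $A_{II'}\neq0$, then the levels of $I,I'$ differ by at most $1$ and $|m_I-m_{I'}|\le C$;*
3. *if $\Gamma_I$ is affine and nonconstant on $[t,t']$, then $(A\Gamma(t))_I=0$.*

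*Proof.* Call the entries $(k,l)$ with $|k-l|\le1$ *central*, and write $M[x]=\langle Mx,x\rangle$.

Let $T$ be tridiagonal, with $1$ on the diagonal and $3$ next to it. The central entries of $3R^*TR-T$ are $2$ at even diagonal places, $5$ at odd diagonal places, and $3$ off the diagonal. The banded matrix
$$P_{kl}=d_kd_l\Big(s\big(1-\tfrac{|k-l|}{20}\big)_++(1-s)\mathbf 1_{k=l}\Big),\qquad s=\frac{60}{19\sqrt{10}}<1,$$
with $d_k=\sqrt2$ for even $k$ and $d_k=\sqrt5$ for odd $k$, has the same central entries. Since the Fejér kernel is nonnegative, $P[x]\ge2(1-s)\|x\|^2$.

Let $G_{kl}$ equal $\frac32$ if $|k-l|=1$, $-\frac32$ if $|k-l|=2$, and $0$ otherwise. All central entries of $S^*GS$ equal $3$. Put
$$B_{-1}=G,\qquad B_0=2\,\mathrm{Id}+T-S^*GS,\qquad B_j=P+T-3R^*TR\quad(j\ge1).$$
The central entries of $B_j$ vanish for all $j\ge0$. Let
$$Qx=\big(x_{-1}-Sx_0,\ (x_j-\sqrt3Rx_{j+1})_{j\ge0}\big),\qquad A[x]=\sum_{j\ge-1}B_j[x_j]+\mu\|Qx\|^2 .$$
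Property 2 is clear. Regrouping the terms gives
$$\sum_jB_j[x_j]=2\|x_0\|^2+\sum_{j\ge1}P[x_j]+\big(G[x_{-1}]-G[Sx_0]\big)+\sum_{j\ge0}\big(T[x_j]-T[\sqrt3Rx_{j+1}]\big).$$
This is at least $c\sum_{j\ge0}\|x_j\|^2-C\|x\|\|Qx\|$. Also $\|x_{-1}\|\le\|S\|\|x_0\|+\|Qx\|$. So property 1 holds for large $\mu$.

Since $R\pi(2t)=\pi(t)$, we have $Q\Gamma(t)=0$. Hence $(A\Gamma(t))_j=B_j\Gamma_j(t)$. If $j\ge0$ and $t$ lies in the closed support of $\Gamma_{(j,k)}$, then $\Gamma_j(t)$ is supported in $\{k-1,k,k+1\}$, so $(B_j\Gamma_j(t))_k=0$.

For $j=-1$, write $a=\Gamma_{-1}(t)$. Then $(Ga)_k=\frac32(a_{k-1}-a_{k-2}+a_{k+1}-a_{k+2})$. While $a_k$ rises or falls, we have $a_{k-1}=a_{k-2}$ and $a_{k+1}=a_{k+2}$. This proves property 3. □

**Proposition 3.3.** *There are a normalized Riesz basis $\{v_i\}$ of a Hilbert space $H$ and a sequence $y_n=y_{n-1}-\lambda_nv_{i(n)}$, $n\ge1$, with the following properties.*

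1. *$\|y_0\|=1$, $\langle y_n,v_{i(n)}\rangle=0$, and $\rho:=\inf\|y_n\|>0$.*
2. *$c/n\le|\lambda_n|\le1$.*
3. *Each index $i$ has a first occurrence $\alpha_i$. There is an integer $\beta_i\le\alpha_i+C\alpha_i^{9/10}$ such that all occurrences of $i$ lie in $[\alpha_i,\beta_i]$. For $n\ge\beta_i$, both $\langle y_n,v_i\rangle$ and the $i$-th coefficient of $y_n$ vanish.*

*Proof.* ***Step 1.*** *We discretize $\Gamma$.*

Let $\mathcal R$ consist of the indices $I=(j,k)$ such that $2^j\le m_I^2$ and $\Gamma_I\not\equiv0$ on $[10,\infty)$. For each integer $m\ge10$, divide $[m,m+1]$ into $2^l$ equal intervals, where $m^6\le2^l<2m^6$. Every $\Gamma_I$ with $I\in\mathcal R$ is affine on each of these intervals.

Fix a total order $\preceq$ on $\mathcal R$, and start from the restriction $x^0$ of $\Gamma(10)$ to $\mathcal R$. For each grid interval $[t,t']$ in turn, replace $\Gamma_I(t)$ by $\Gamma_I(t')$ in those coordinates $I\in\mathcal R$ where the two values differ. Do this one coordinate at a time, in the order $\preceq$. Let $I(n)$ be the coordinate changed by the $n$-th update, and let $x^n$ be the resulting vector.

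Some coordinate of level $-1$ always equals $1$, so $\|x^n\|\ge1$. At most two coordinates of each level change on a grid interval. Hence $[m,m+1]$ contributes between $m^6$ and $Cm^6\log m$ updates. Each has size at least $m^{-6}/2$.

***Step 2.*** *We estimate the failure of orthogonality.*

Put $\nu_n=-(Ax^n)_{I(n)}$. Let $\kappa_n=\nu_n-\nu_{n'}$, where $n'$ is the next update of the same coordinate, and let $\kappa_n=\nu_n$ if there is none. Put $\vartheta_I=\sum_{I(n)=I}|\kappa_n|$. We claim that
$$\sum_{I\in\mathcal R}\vartheta_I(\vartheta_I+\|\Gamma_I\|_\infty)<\infty.\tag{8}$$

If update $n$ changes $I=(j,k)$ on $[t,t']$, then Lemma 3.2(3) gives
$$\nu_n=\sum_{I'\notin\mathcal R}A_{II'}\Gamma_{I'}(t)-\sum_{I'\in\mathcal R,\ I'\preceq I}A_{II'}\big(\Gamma_{I'}(t')-\Gamma_{I'}(t)\big).$$
Regard both sums as sequences indexed by all grid intervals. They have boundedly many terms and eventually vanish.

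The first sum has total variation at most $C3^{-j/2}$. It vanishes identically unless $2^j\ge cm_I^2$. Each increment in the second sum is $O(2^jm_I^{-6})=O(m_I^{-4})$ and changes its value boundedly many times. Therefore the summand in (8) is $O(m_I^{-2\log_23})$. There are $O(m^2)$ indices in $\mathcal R$ with position in $[m,m+1)$, and $2\log_23>3$. This proves (8).

***Step 3.*** *We add coordinates that make every update exact.*

Put
$$c_n=(2+4/c_0)|\kappa_n|\big(\vartheta_{I(n)}+\|\Gamma_{I(n)}\|_\infty\big)+n^{-2}.$$
Then $\sum c_n<\infty$ by (8). For $x\in\ell^2(\mathcal R)$ and scalar sequences $\zeta,\omega$ define
$$q(x,\zeta,\omega)=\langle Ax,x\rangle+\sum_nc_n(\zeta_n^2+\omega_n^2)+2\sum_n\kappa_n\zeta_n\big(x_{I(n)}-x^n_{I(n)}\omega_n\big).$$
By the Cauchy–Schwarz inequality,
$$2|x_I|\sum_{I(n)=I}|\kappa_n\zeta_n|\le\frac{c_0}2x_I^2+\frac2{c_0}\vartheta_I\sum_{I(n)=I}|\kappa_n|\zeta_n^2 .$$
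Also $|x_I^n|\le\|\Gamma_I\|_\infty$. So the last term of $q$ has modulus at most $\frac{c_0}2\|x\|^2+\frac12\sum c_n(\zeta_n^2+\omega_n^2)$. Thus $q$ is equivalent to $\|x\|^2+\sum c_n(\zeta_n^2+\omega_n^2)$. Let $H$ be the Hilbert space with squared norm $q$. Its normalized coordinate vectors form a Riesz basis $\{v_i\}$.

Start from $x=x^0$ and $\zeta_n=\omega_n=1$ for all $n$. For $n=1,2,\dots$, perform update $n$, then set $\zeta_n=0$, and then set $\omega_n=0$. After each move, the derivative of $q$ in the coordinate just changed vanishes. For the first move this derivative is
$$-2\nu_n+2\sum_{l\ge n,\ I(l)=I(n)}\kappa_l=0,$$
and for the other two the assertion is immediate. Number all moves consecutively and rescale so that $\|y_0\|=1$. Properties 1 and 2 follow from Step 1 and $c_n\ge n^{-2}$.

Consider $x_I$ together with the $\zeta_n,\omega_n$ for which $I(n)=I$. They do not move before time $m_I-4$. After time $m_I+C$ they vanish, and so do the derivatives of $q$ with respect to them, by Lemma 3.2(2). Hence, for each of these coordinates, $\alpha_i\ge cm_I^7$ and we can take $\beta_i\le\alpha_i+Cm_I^6\log m_I$. This proves property 3. □

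**Theorem 3.4.** *Let $1<p<2$. There are a normalized unconditional basis $\{e_i\}$ of $L^p[0,1]$ and $f_0\in L^p[0,1]$ such that the minimum in (5) is attained at every step, and every realization of (5) satisfies $f_n\rightharpoonup0$ and $\inf\|f_n\|>0$.*

We split each $v_i$ into many coordinates and add a penalty that makes moving any one of them unprofitable. Auxiliary coordinates then lift these penalties in the order given by Proposition 3.3.

*Proof.* We use the notation of Proposition 3.3. The coefficients of $y_n$ are $\xi_i^n=\sum_{l>n,\ i(l)=i}\lambda_l$.

***Step 1.*** *We choose the parameters.*

Put $L=2/\rho$ and
$$d_i=\tfrac18\,16^{\alpha_i-\beta_i}\min_{i(n)=i}\lambda_n^2,\qquad\varepsilon_i=\tfrac1{200}\,\beta_i^{-2}\,16^{\alpha_i-\beta_i}(d_i/L)^{2/(2-p)} .$$
Both numbers lie between $\exp(-C\alpha_i^{9/10})$ and $1$. Since the $\alpha_i$ are distinct, $\sum\varepsilon_i<\infty$.

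Let $\tau_n=\tau16^{-n}$ and $\sigma_i=\tau_{\beta_i}\le\tau16^{-\alpha_i}$. Because $r>2$, we can fix $\tau>0$ so small that, for all $i$,
$$\sigma_i\le\min(d_i,\varepsilon_i),\qquad L^r\varepsilon_i^{1-r}(\sigma_i/d_i)^{r/2}<\sigma_i.\tag{9}$$
Put
$$N_i=\lceil d_i/\sigma_i\rceil,\qquad k_i=\lceil100\varepsilon_i/\sigma_i\rceil,\qquad K_n=\lceil n^{-2}/\tau_n\rceil .$$
For $i=i(n)$ we have $\sigma_i\le\tau_n\le16^{\beta_i-\alpha_i}\sigma_i$. It follows that
$$\lambda_n^2/N_i\ge4\tau_n,\qquad\varepsilon_i/k_i\le\sigma_i/100,\qquad k_i\le K_n(d_i/L)^{2/(2-p)}.\tag{10}$$

***Step 2.*** *We construct a space $W$ with an unconditional basis.*

For each $i$, let $\xi_i$ be a step function on $[0,1]$ with $N_i$ equal cells. Its values are coordinates of $W$, which we call *cell coordinates*. For each $n$, with $i=i(n)$, there are also *auxiliary coordinates*
$$s_{n,j}\quad(1\le j\le K_n),\qquad z_{n,j},\ w_{n,j}\quad(1\le j\le k_i).$$
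Let $\bar z_n$ be the mean of the $z_{n,j}$. Define the constants
$$a_{n,j}=2-(j/k_i)^{p-1}\in[1,2),\qquad\gamma_{n,j}=\varepsilon_i|\lambda_n|^pk_i^{-1}(j/k_i)^{p-1},$$
and the expressions
$$y=\sum_i\xi_i\otimes v_i\in L^2(0,1;H),\qquad\eta_i=\sum_{i(n)=i}\lambda_n\bar z_n,\qquad\Sigma_n=3\sum_js_{n,j}^2+\sum_ja_{n,j}z_{n,j}^2 .$$

Let $\Sigma_n^0\in[3K_n,5K_n]$ be the value of $\Sigma_n$ when all its variables equal $1$. Put $g_n(t)=\mu_nt^{p/2-1}$, with $\mu_n$ chosen so that $g_n(\Sigma_n^0)=4\tau_n$. The function $g_n$ is decreasing. By (10),
$$g_n(t)\ge4L\sigma_i/d_i\ge4L/N_i\qquad(0<t\le2k_i).\tag{11}$$

Define $\Psi=\Psi_0+\Psi_1$ by
$$\Psi_0=\|y\|^p+\sum_n\Big(\mu_n\Sigma_n^{p/2}+\tau_n\sum_j|w_{n,j}|^p\Big),$$
$$\Psi_1=\sum_i\varepsilon_i\|\xi_i-\eta_i\|_{L^2}^p+\sum_{n,j}\gamma_{n,j}|z_{n,j}+w_{n,j}|^p .$$

We claim that $\Psi_1\le C\Psi_0$. Put $Z_n=(k_i^{-1}\sum_jz_{n,j}^2)^{p/2}$. This dominates both $|\bar z_n|^p$ and $k_i^{-1}\sum_j|z_{n,j}|^p$. By (10) and (11),
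$$\mu_n\Sigma_n^{p/2}\ge k_ig_n(k_i)Z_n\ge\varepsilon_iZ_n/d_i .$$
The index $i$ occurs at most $1/d_i$ times, so $|\eta_i|^p\le d_i^{-1}\sum_{i(n)=i}Z_n$. Finally, $\|\xi_i\|_{L^2}\le C\|y\|$, $\sum\varepsilon_i<\infty$, and $\gamma_{n,j}\le\varepsilon_i/k_i\le\tau_n$. These estimates prove the claim.

Let $W=\{\Psi_0<\infty\}$ with the norm $\Psi^{1/p}$. Since $\|y\|^2$ is equivalent to $\sum\|\xi_i\|_{L^2}^2$, the coordinate vectors form an unconditional basis of $W$.

Define $f_0$ by setting $\xi_i\equiv\xi_i^0$ and all auxiliary coordinates equal to $1$. Then
$$\Psi_0(f_0)\le1+21\sum\tau_nK_n<\infty .$$

***Step 3.*** *We describe the trajectory.*

We shall prove that (5) in $W$ proceeds in rounds $n=1,2,\dots$. With $i=i(n)$, round $n$ has four phases:

(a) the $s_{n,j}$ are set to $0$, in any order;

(b) the $z_{n,j}$ are set to $0$, in the order $j=1,\dots,k_i$;

(c) the values of $\xi_i$ are changed from $\xi_i^{n-1}$ to $\xi_i^n$, in any order;

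(d) the $w_{n,j}$ are set to $0$, in any order.

A *state of round $n$* is one of the finitely many vectors from which this plan makes a move of round $n$. At such a state $y$ takes only the values $y_{n-1}$ and $y_n$, so
$$\rho\le\|y\|\le1.\tag{12}$$
Moreover, $\xi_{i'}=\eta_{i'}$ for all $i'\neq i(n)$. The same holds for $i'=i(n)$ in phases (a) and (d). In all cases $\|\xi_{i'}-\eta_{i'}\|_{L^2}\le1$.

The *gain* of a coordinate is the largest decrease of $\Psi$ obtainable by changing that coordinate alone. Algorithm (5) selects a coordinate of largest gain and minimizes $\Psi$ in it. We shall repeatedly use
$$\tfrac12at^{p/2-1}\le t^{p/2}-(t-a)^{p/2}\le at^{p/2-1}\qquad(0<a\le t).\tag{13}$$

***Step 4.*** *We bound the competing gains at a state of round $n$.*

First let $i$ be any index with $\xi_i=\eta_i$, and change one value of $\xi_i$ by $t$. If $n>\beta_i$, the derivative of $\Psi$ in this direction vanishes, so the gain is $0$. Otherwise, convexity and (12) show that $\Psi$ decreases by at most
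$$L|t|/N_i-\varepsilon_i|t|^pN_i^{-p/2}\le L^r\varepsilon_i^{1-r}N_i^{-r/2}<\sigma_i\le\tau_n,$$
where we used (9).

Next take an auxiliary coordinate with first subscript $l$, and put $i=i(l)$. The derivative of $\Psi_1$ in this coordinate has modulus $F\le6\varepsilon_i/k_i$, and $F=0$ if $n>\beta_i$. By (10), $F\le0.06\min(\tau_n,\tau_l)$.

Let $\varphi(t)$ denote $\Psi_0$ as a function of this coordinate, whose present value is $t_0\in\{0,1\}$. The function $\varphi$ is even and convex, and $\varphi(2)-\varphi(1)\ge\tau_l$. For the $s$ and $z$ coordinates this follows from (13) and $g_l(4\Sigma_l^0)\ge2\tau_l$. So $\Psi$ is larger at $t=\pm2$ than at $t_0$, and its minimizer lies in $(-2,2)$. Since $\Psi_1$ is convex, the gain is at most
$$\varphi(t_0)-\varphi(0)+0.18\,\tau_n.\tag{14}$$
If $l>n$, then $\varphi(1)-\varphi(0)\le12\tau_l\le0.75\,\tau_n$ by (13).

Consequently, the following coordinates have gain less than $\tau_n$:

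* the cell coordinates of every $\xi_i$ with $\xi_i=\eta_i$;
* the auxiliary coordinates already equal to $0$;
* the auxiliary coordinates of later rounds.

Also, every $w_{n,j}$ has gain less than $2\tau_n$.

***Step 5.*** *We verify the four phases.* Let $i=i(n)$ and $k=k_i$.

*Phase (a).* A remaining $s_{n,j}$ has minimizer $0$ and gain at least $6\tau_n$. Its weight in $\Sigma_n$ exceeds every $a_{n,l}$ by at least $1$. By (13), its gain exceeds the value of $\varphi(1)-\varphi(0)$ for $z_{n,l}$ by at least $2\tau_n$. By (14) and Step 4, a remaining $s_{n,j}$ is selected.

*Phase (b).* Suppose that exactly $z_{n,1},\dots,z_{n,j-1}$ have been set to $0$. If we set $z_{n,l}=t$ for one $l\ge j$, the part of $\Psi_1$ that depends on $t$ is
$$\varepsilon_i|\lambda_n|^pk^{-p}\big(|j-t|^p+l^{p-1}|1+t|^p\big).\tag{15}$$
For $l=j$, both (15) and $\Psi_0$ are minimized at $t=0$. So $z_{n,j}$ has minimizer $0$, and its gain is at least
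$$\tfrac12g_n(\Sigma_n)\ge\max(2\tau_n,\,2L/N_i).$$

Changing one value of $\xi_i$ lowers $\|y\|^2$ by at most $\lambda_n^2/N_i$. It lowers $\|\xi_i-\eta_i\|_{L^2}^2$ by at most the fraction $1/N_i$. By (12) and (13), its gain is at most $(\rho^{-1}+\varepsilon_i)/N_i\le L/N_i$.

It remains to exclude $z_{n,l}$ with $l>j$. At $t=\pm\frac12$, the derivative of $\Psi_0$ has the sign of $t$ and modulus at least $2\tau_n$. The derivative of (15) there has modulus at most $5\varepsilon_i/k<\tau_n$. So the minimizer $t$ for $z_{n,l}$ satisfies $|t|<\frac12$. Give this value to $z_{n,j}$ instead. The term containing $\eta_i$ is the same for both choices, and
$$0<\gamma_{n,l}-\gamma_{n,j}\le(\varepsilon_i/k)(a_{n,j}-a_{n,l}).$$
By (13), this replacement lowers $\Psi$ further by at least
$$(a_{n,j}-a_{n,l})\big(\tfrac12(1-t^2)g_n(\Sigma_n)-2^p\varepsilon_i/k\big)>0 .$$
Thus $z_{n,j}$ is selected.

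*Phase (c).* Now $\eta_i=\xi_i^n$ and $\|y\|^2=\|y_n\|^2+\|\xi_i-\xi_i^n\|_{L^2}^2$. So every cell coordinate of $\xi_i$ has minimizer $\xi_i^n$. Its gain is $0$ if it has already been changed. Otherwise its gain is at least $\lambda_n^2/(2N_i)\ge2\tau_n$, by (10), (12) and (13). Hence an unchanged cell is selected.

*Phase (d).* A remaining $w_{n,j}$ enters $\Psi$ through $(\tau_n+\gamma_{n,j})|w_{n,j}|^p$. Its minimizer is $0$ and its gain is at least $\tau_n$. All other coordinates have gain less than $\tau_n$.

This proves that every realization follows the plan, and that every move of round $n$ has gain at least $\tau_n$. By (12), the norms stay at least $\rho$. Every coordinate eventually vanishes.

***Step 6.*** *We embed $W$ in $L^p$ as a complemented subspace.*

Each summand of $\Psi$ is the $p$-th power of the norm of a linear map into a Hilbert space. The summands of $\Psi_0$ identify $W$ with an $\ell^p$-sum of Hilbert spaces. Since $\Psi_1\le C\Psi_0$, the space $(W,\Psi^{1/p})$ is isometric to the graph of a bounded operator between two such sums. This graph is complemented in their $\ell^p$-sum.

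Apply Lemma 2.3(1) to each Hilbert space, using disjoint probability spaces generated by the respective Gaussian variables. After a change of measure, $W$ is isometrically a complemented subspace of $L^p[0,\frac13]$.

Let $\mathcal D$ consist of those $g\in L^p[0,\frac23]$ such that $\int|f|^{p-2}fg=0$ for all states $f$ of all sufficiently late rounds. We claim that the subspace $\mathcal D$ is dense.

Every summand of $\Psi$ other than $\|y\|^p$ vanishes in late rounds. So only the probability space associated with $y$ needs attention. Take finitely many vectors $\mathbf 1_\Delta\otimes v_i$, where $\Delta$ is a cell of $\xi_i$. In late rounds $y$ is orthogonal to all of them, so its Gaussian variable is independent of theirs. Also $|f|^{p-2}f$ has mean zero on this probability space. It therefore annihilates every $L^p$ function of these finitely many variables. Such functions are dense, which proves the claim.

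***Step 7.*** *We extend the basis to $L^p[0,1]$.*

By Lemma 2.3(2), $L^p[0,\frac23]=W\oplus Y$ with $Y$ isomorphic to $L^p$. Let $\{u_k\}$ be a basis of $Y$ equivalent to $\{h_k\}$. Extend its coordinate functionals $u_k^*$ by zero on $W$. Choose $u_k'\in\mathcal D$ with $\sum\|u_k^*\|\|u_k'-u_k\|<1$. Then $\mathrm{Id}+\sum u_k^*\otimes(u_k'-u_k)$ is an automorphism that fixes $W$. So we may assume that $u_k\in\mathcal D$.

Let $\delta_1,\delta_2,\dots$ be the unit vectors of $\ell^2$. By Lemma 2.3(2), there is an isomorphism
$$U:L^p(\ell^2)\to Y\oplus L^p[\tfrac23,1]$$
with $U(h_k\otimes\delta_1)=u_k$ and $U(h_k\otimes\delta_l)\in L^p[\frac23,1]$ for $l\ge2$.

Given numbers $\chi_k>0$, choose for each $k$ an orthonormal basis $\{o_{k,l}\}_l$ of $\ell^2$ with $|\langle o_{k,l},\delta_1\rangle|\le\chi_k$ for all $l$. By Lemma 2.3(3), the vectors $u_{k,l}=U(h_k\otimes o_{k,l})$ and the coordinate vectors of $W$ together form an unconditional basis of $L^p[0,1]$. We have $\|u_{k,l}\|\ge\|U^{-1}\|^{-1}$, and for every state $f$,
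$$\Big|\int|f|^{p-2}fu_{k,l}\Big|\le\chi_k\Big|\int|f|^{p-2}fu_k\Big| .$$
For fixed $k$, the right side vanishes for all but finitely many states.

By convexity, the gain along a unit vector $g$ is at most $2p\|f\|\,|\int|f|^{p-2}fg|$. We can therefore choose $\chi_k$ so small that every $u_{k,l}$ has gain less than $\tau_n$ at every state of round $n$, for all $n$. The new vectors are then never selected.

Normalizing the basis does not affect (5). The iterates are bounded and each of their coordinates eventually vanishes. Since $L^p$ is reflexive, they converge weakly to $0$. □

**Corollary 3.5.** *For $1<p<\infty$ the following are equivalent.*

1. *$p\ge2$, that is, $L^r[0,1]$ is 2-uniformly convex.*
2. *The method (2)–(4) converges strongly whenever $\Omega\ne\emptyset$ and $\{e_i\}$ is an unconditional basic sequence in $L^p[0,1]$.*
3. *The X-greedy algorithm converges for every unconditional basis of $L^p[0,1]$.*

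*Proof.* Theorem 3.1 shows that 1 implies 2 and 3. If $p<2$, Theorem 3.4 contradicts 3. It also contradicts 2, since $x_n=J^{-1}f_n$ satisfies (2)–(4) by Lemma 2.2 and $J$ is norm continuous. □

**Remark 3.6.** These results do not decide whether (5) converges for every conditional Schauder basis of $L^p$ when $p>2$.

## 4. Applications

### 4.1. Error bounds and the Haar basis

Let $\mathcal E_k(f)=\inf\{\|f-g\|:g\text{ is }k\text{-sparse}\}$.

**Theorem 4.1.** *Assume (U) or (W). There is $\gamma=\gamma(p,K)>0$ such that every realization of (5) satisfies*
$$\|f_m\|\le\max\Big\{2\mathcal E_k(f_0),\ \Big(\frac k{m+k}\Big)^{\gamma}\|f_0\|\Big\}\qquad(m,k\ge1).$$

*Proof.* Suppose that $\|f_m\|>2\mathcal E_k(f_0)$. Choose a $k$-sparse $g$ with $\|f_0-g\|\le\|f_m\|/2$. For $n<m$, the vector $v=f_0-g-f_n$ is $(n+k)$-sparse, and
$$\|v\|\le\tfrac32\|f_n\|,\qquad\langle-J^{-1}f_n,v\rangle\ge\tfrac12\|f_n\|^2 .$$
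Lemma 2.4 with $\delta=\frac13$ gives $\|f_{n+1}\|^2\le(1-\frac c{n+k})\|f_n\|^2$. Multiply these inequalities and take $\gamma=c/2$. □

**Corollary 4.2.** *For every $1<p<\infty$, the X-greedy algorithm for the Haar basis of $L^p[0,1]$ converges in norm and satisfies the bound of Theorem 4.1.*

*Proof.* For $p\ge2$, condition (U) holds by Lemma 2.3(3). For $p<2$, condition (W) follows from an estimate of Temlyakov [16], which we recall. The biorthogonal functions $h_k^*$ are the Haar functions normalized in $L^r$. At each point, their nonzero moduli are terms of a fixed geometric progression, each occurring at most twice. Hence $(\sum_\Lambda|h_k^*|)^r\le C\sum_\Lambda|h_k^*|^r$. Integrating gives $\|\sum_\Lambda\pm h_k^*\|_r\le K|\Lambda|^{1/r}$, and (W) follows from Hölder's inequality. □

This answers [6, Problem 1.1] affirmatively. In view of [13], the new part of the corollary is the range $p>2$.

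### 4.2. Convex feasibility with intermittent control

Under the control used in [14], the scheme (1) cannot be replaced by (2), even for a well-conditioned linear system in Hilbert space.

**Theorem 4.3.** *There are a Riesz basis $\{v_i\}_{i\ge1}$ of a Hilbert space, an intermittent control and a starting point such that the iteration (2) with $\Omega_i=v_i^\perp$ converges weakly but not strongly.*

*Proof.* Take the sequence of Proposition 3.3, in which $y_n$ is the orthogonal projection of $y_{n-1}$ onto $v_{i(n)}^\perp$. It converges weakly to $0$, and $\|y_n\|\ge\rho$.

For each $n$, let $2^{i-1}$ be the largest power of $2$ dividing $n$. If $n\ge\beta_i$, insert a projection onto $v_i^\perp$ after step $n$. The inserted projections do not move the iterate, and every index now recurs with bounded gaps. □
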